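# The Kirszbraun–Minty Extension Theorem with $d$ Linear Parameters Loses a Factor of Order $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Kirszbraun's Theorem [7] extends a Lipschitz mapping between Euclidean spaces with no increase in its constant, and the Debrunner–Flor Lemma [3] extends a monotone one. Minty [11] derived both from a single statement about a real quadratic form $\mathbf Q$ and a sequence satisfying $\mathbf Q(z_i-z_j)\geqslant 0$. His formulation raises the question of what survives when $\mathbf Q$ takes its values in the symmetric $d\times d$ matrices, ordered by semidefiniteness. For general forms, a three-point example in Section 2 shows that no loss of a constant factor can save the theorem. We therefore study the form

$$\mathbf Q(x,Y)=|x|^2I-Y^{T}Y ,$$

where $x$ is a Euclidean vector and $Y$ is a matrix with $d$ columns and any number of rows.

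The hypothesis now reads $\|Y_i-Y_j\|\leqslant|x_i-x_j|$ in the operator norm. Equivalently, the mappings $x_i\mapsto Y_iv$ have Lipschitz constant at most $|v|$ for all $v\in R^d$. Minty's theorem extends each of them, but its weights depend on $v$, and we need the extensions to be *linear* in $v$. The obvious remedy is to extend the $d$ columns separately, which costs a factor $\sqrt d$ at most.

We prove that, apart from an absolute constant, no method does better (Theorem 1). The number of rows in the example grows rapidly with $d$. For square $m\times m$ matrices we prove a lower bound of order $(m/\log m)^{1/4}$ (Theorem 2), which leaves a gap to the upper bound $\sqrt m$. The corollaries give the exact order of the loss for Schatten norms with $p\geqslant2$ and for $\ell_r$-norms on the parameter, again with the number of rows unrestricted. They also show that the order $\sqrt d$ persists when we ask only that the identity plus the extension be monotone. Finally, a $C^*$-algebra admits Lipschitz extension on finite Euclidean sets with a uniform constant exactly when its irreducible representations have bounded dimension.

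The closest earlier result is Naor's theorem [12] that Lipschitz extension from Hilbert space to $\ell_p$ fails for $2<p<\infty$; see also Lee and Naor [8] and Mendel and Naor [10]. His argument gives a loss of order at least $d^{(p-2)/p^2}$ for $\ell_p^d$, and hence for the Schatten $p$-norm. This exponent vanishes at $p=\infty$, as it must, since diagonal matrices in the operator norm admit extension without loss. So do single rows and single columns. Rieffel [13] treats extension into matrix spaces from arbitrary metric spaces, where the loss is a projection constant. For Euclidean domains and the operator norm, we know of no earlier lower bound that tends to infinity.

Three ideas are borrowed. Averaging an extension over a group of symmetries goes back to Lindenstrauss [9] and is the method of [12]. The Euclidean embedding of the mod 2 homology cover of a graph of large girth comes from Arzhantseva, Guentner, and Špakula [1]. The inequality $\sqrt8<6$ behind Lemma 2 is an instance of the Kesten–Stigum condition [6].

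## 2. RESULTS

A *Euclidean space* is a finite-dimensional real inner product space. We write $|\cdot|$ for length, $\|\cdot\|$ for the operator norm, and $\operatorname{av}$ for the average over a finite set. A *linear family* on a set $S$ is a collection of mappings $f_v$ $(v\in R^d)$ of $S$ into a Euclidean space $H$, depending linearly on $v$. We identify it with the matrix-valued mapping $f$ given by $f(s)v=f_v(s)$.

For a normed space $E$, let $e(E)$ be the infimum of the numbers $K$ with the following property: whenever $S\subset T$ are finite subsets of a Euclidean space, every $f\colon S\to E$ has an extension $F\colon T\to E$ with $\operatorname{Lip}F\leqslant K\operatorname{Lip}f$.

We first explain why $x$ is kept a vector. Let $v_1,v_2,v_3$ be unit vectors in $R^2$ with sum zero. Put $X_i=I-v_iv_i^T$, $Y_1=\frac12I$, and $Y_2=Y_3=0$. For $i\neq j$,

$$(Y_i-Y_j)^T(Y_i-Y_j)\leqslant\tfrac34I=(X_i-X_j)^T(X_i-X_j).$$

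Yet no $K$ and $Y$ satisfy $(Y_i-Y)^T(Y_i-Y)\leqslant K^2X_i^TX_i$ for all $i$. Indeed, this would force $Yv_i=Y_iv_i$, and summation would give $0=\frac12v_1$.

The main example is built on a labelled graph. Paths have no repeated vertices, and the length of a path or cycle is its number of edges.

LEMMA 1. *Let $d\geqslant1$ and $\ell\geqslant\max(d,3)$ be integers. There is a finite simple graph with vertex set $V$, and a labelling $\xi\colon V\to\{-1,1\}^d$ taking every value equally often, with the following properties.*

(a) *There is no cycle of length at most $\ell$. The edges are divided into undirected "rungs" and directed "arrows." Each vertex lies on exactly one rung, and has eight outgoing and eight incoming arrows.*

(b) *The two ends of a rung have the same label, and $\sum_{u\to u'}\xi(u')=6\,\xi(u)$ for every $u\in V$.*

(c) *For every path $\gamma$ of length between $1$ and $\ell$, and every $v\in R^d$,*

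$$\sum_{u\in\gamma}\langle\xi(u),v\rangle^2\leqslant250^2\,\ell\,|v|^2 .$$

*Proof.* Erdős and Sachs [4] showed that for $k,g\geqslant3$ there is a $k$-regular graph of girth at least $g$ with at most $4\sum_{t=0}^{g-2}(k-1)^t$ vertices. Take $k=17$ and $g=\ell+1$, and pass to the bipartite double cover. We obtain a bipartite 17-regular graph $G_0$ of girth greater than $\ell$, with at most $16^\ell$ vertices. By König's theorem its edges split into 17 perfect matchings. Call the edges of one matching rungs, direct eight matchings from left to right, and direct the other eight from right to left.

For each vertex $x$ of $G_0$ and each $j\leqslant d$, choose one of the eight arrows leaving $x$, uniformly and independently. Put $\sigma_j(e)=-1$ on the arrows chosen for $j$, and $\sigma_j(e)=1$ on all other edges.

Let $V$ consist of all pairs $(x,\xi)$ with $x$ a vertex of $G_0$ and $\xi\in\{-1,1\}^d$; the label is the second entry. For each edge $e$ from $x$ to $y$, join $(x,\xi)$ to $(y,\sigma(e)\xi)$ by an edge of the same kind, the product being coordinatewise. This graph covers $G_0$, so (a) holds. Each coordinate is reversed by exactly one of the eight outgoing arrows, so (b) holds. We show that (c) holds with positive probability.

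A path of length at most $\ell$ in the cover projects to a path $x_1,\dots,x_n$ of $G_0$, with $n\leqslant\ell+1$. Fix such a path in $G_0$, and let $M$ be the $n\times d$ matrix whose rows are the labels along its lift starting at $(x_1,\varepsilon)$. Changing $\varepsilon$ only changes the signs of columns, and leaves $\|M\|$ unaltered. We may therefore take $\varepsilon$ uniformly random and independent of the other choices. The columns of $M$ are then independent and have mean zero.

Consider the $j$th column $(\eta_1,\dots,\eta_n)$. Let $\theta_i$ be the product of $\sigma_j$ over those arrows of the path whose tail is $x_i$. Then

$$\eta_m=\varepsilon_j\,\theta_1\cdots\theta_{m-1}\,\theta_m' ,$$

where $\theta_m'$ is a sign depending only on the choice at $x_m$. The $\theta_i$ are independent, with mean $1$, $\frac34$, or $\frac12$ according as $x_i$ is the tail of none, one, or two arrows of the path. No two rungs are adjacent, so among any three consecutive vertices at least one is such a tail.

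Let $\mathcal F_i$ be generated by $\varepsilon_j$ and the choices for $j$ at $x_1,\dots,x_i$. For $m\geqslant i\geqslant0$ we have

$$|\mathbf E(\eta_m\mid\mathcal F_i)|\leqslant\beta_{m-i},\qquad\text{where }\ \beta_0=1,\quad\beta_r=(3/4)^{\lfloor(r-1)/3\rfloor}\quad(r\geqslant1).$$

The $\beta_r$ are nonincreasing and have sum 13. For a unit vector $a\in R^n$, the martingale differences of $\sum_ma_m\eta_m$ are thus bounded in absolute value by

$$b_i=2\sum_{m\geqslant i}\beta_{m-i}|a_m|\qquad(i=0,\dots,n).$$

Young's convolution inequality gives $\sum_ib_i^2\leqslant26^2$. Now let $v\in R^d$ be a unit vector, and expose the columns one after another. The Azuma–Hoeffding inequality yields

$$\mathbf P\{\langle a,Mv\rangle>125\sqrt\ell\,\}\leqslant\exp\bigl(-125^2\ell/(2\cdot26^2)\bigr)\leqslant e^{-11.5\,\ell}.$$

The unit sphere of $R^k$ has a $\frac14$-net with at most $9^k$ points, and $\|M\|$ is at most twice the maximum of $\langle a,Mv\rangle$ over a pair of such nets. There are at most $2(16\cdot17)^\ell$ paths to consider in $G_0$, and at most $9\cdot81^\ell$ pairs $(a,v)$ for each. Since $16\cdot17\cdot81<e^{10.1}$, the probability that some path has $\|M\|>250\sqrt\ell$ is at most $18e^{-1.4\ell}<1$. This proves (c).

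Let $W$ be the set of rungs, and let $w(u)$ be the rung at $u$. For $\varphi\colon V\to R^W$, define

$$(P\varphi)(u)=\tfrac16\sum_{u\to u'}\varphi(u').$$

The next lemma says that if $\varphi$ is nearly fixed by $P$, then on average $\varphi(u)$ has a small coordinate at the rung of $u$.

LEMMA 2. *In the graph of Lemma 1, let $n\geqslant1$ be an integer with $2n+1\leqslant\ell$. Then every $\varphi\colon V\to R^W$ satisfies*

$$\operatorname{av}_u|\varphi(u)_{w(u)}|\leqslant2\operatorname{av}_u|\varphi(u)-P\varphi(u)|+2^{-n}\operatorname{av}_u|\varphi(u)|.\tag{1}$$

*Proof.* Let $0\leqslant t\leqslant n$. Exactly $8^t$ directed walks of $t$ arrows end at a given vertex $u'$. The rungs at their starting points are all different, for otherwise there would be a cycle of length at most $2t+1$. Hence, for any $\chi\colon V\to R^W$, the Cauchy–Schwarz inequality gives

$$\sum_u|(P^t\chi)(u)_{w(u)}|\leqslant6^{-t}\sum_{u'}8^{t/2}|\chi(u')|\leqslant2^{-t}\sum_{u'}|\chi(u')|.$$

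Apply this to each term of the identity $\varphi=\sum_{t<n}P^t(\varphi-P\varphi)+P^n\varphi$.

THEOREM 1. *Let $d\geqslant1$.*

(Theorem 1A) *Let $S\subset T$ be finite subsets of a Euclidean space, and let $f_v$ be a linear family on $S$ with $\operatorname{Lip}f_v\leqslant|v|$ for all $v\in R^d$. Then it extends to a linear family $F_v$ on $T$ with*

$$\operatorname{Lip}F_v\leqslant\sum_j|v_j|\leqslant\sqrt d\,|v|.$$

(Theorem 1B) *There exist such $S$, $T$, and $f_v$, in Euclidean spaces depending on $d$ and with $T$ in the convex hull of $S$, for which every linear family $F_v$ on $T$ extending $f_v$ satisfies*

$$\operatorname{av}_{\xi\in\{-1,1\}^d}\operatorname{Lip}F_\xi>\frac d{3000}.\tag{2}$$

*In particular, in the operator norm, $\operatorname{Lip}f\leqslant1$ and $\operatorname{Lip}F>\sqrt d/3000$.*

*Proof.* For part A, extend the members corresponding to the $d$ coordinate vectors by Kirszbraun's Theorem, and take linear combinations.

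For part B, take the graph of Lemma 1 with $\ell=2d+1$, and let $\mathcal E$ be its edge set. Choose a base vertex in each connected component, and let $o(u)$ be the base vertex of the component of $u$. Let $\mathcal A_u$ be the collection of those $A\subset\mathcal E$ whose set of vertices of odd degree is $\{u\}\triangle\{o(u)\}$, directions being ignored. This collection is nonempty. If the edge $e$ joins $u$ and $u'$, then

$$A\mapsto A\triangle\{e\}\quad\text{is a bijection of }\mathcal A_u\text{ onto }\mathcal A_{u'}.\tag{3}$$

Put $\mathcal A=\bigcup_u\mathcal A_u$. In the Euclidean space $R^{\mathcal E}\oplus R^{\mathcal A}$, define

$$t_A=(1_A,0),\qquad s_A^{\pm}=(1_A,\pm\sqrt\ell\,\delta_A)\qquad(A\in\mathcal A),$$

where $1_A$ is the indicator of $A$ and the $\delta_A$ are the coordinate vectors of $R^{\mathcal A}$. Let $S$ consist of the points $s_A^\pm$, and let $T$ consist of these and the midpoints $t_A$.

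Take $H=R^W$. Let $\Xi$ be the $W\times d$ matrix whose row $\xi_w$ is the common label of the ends of $w$. Let $D_A$ be the diagonal matrix on $H$ with entry $-1$ at the rungs in $A$ and $1$ at the others. Postponing the normalization, define

$$f_v(s_A^\pm)=D_A\,\Xi v .$$

We first estimate $\operatorname{Lip}f_v$. Let $A\neq A'$, and let $B=A\triangle A'$ have $b$ edges. At most four vertices have odd degree in $B$, so $B$ is an edge-disjoint union of cycles and at most two paths. Every cycle is longer than $\ell$. Hence $B$ can be cut into at most $2b/\ell+2$ paths, each of length at most $\ell$. Distinct rungs have distinct ends, so Lemma 1(c) gives

$$|D_A\Xi v-D_{A'}\Xi v|^2=4\sum_{w\in B\cap W}\langle\xi_w,v\rangle^2\leqslant8\cdot250^2\,(b+\ell)\,|v|^2 .$$

The squared distance from either of $s_A^\pm$ to either of $s_{A'}^\pm$ is $b+2\ell$. Therefore

$$\operatorname{Lip}f_v\leqslant708\,|v|.\tag{4}$$

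Now let $F_v$ be any linear family on $T$ extending $f_v$. Put $L(v)=\operatorname{Lip}F_v$, and let $\Lambda$ be the average of $L$ over $\{-1,1\}^d$. Define

$$g_v(u)=\operatorname{av}_{A\in\mathcal A_u}D_AF_v(t_A)-\Xi v ,$$

which is linear in $v$. Since $|t_A-s_A^+|=\sqrt\ell$ and $D_A$ is an isometric involution,

$$|g_v(u)|\leqslant\sqrt\ell\,L(v).\tag{5}$$

The points $t_A$ and $t_{A\triangle\{e\}}$ paired by (3) are at distance 1. If $e$ is an arrow, then $D_{A\triangle\{e\}}=D_A$, and so

$$|g_v(u)-g_v(u')|\leqslant L(v)\qquad(u\to u').\tag{6}$$

If $e$ is a rung $w$ with ends $u$ and $u'$, then $D_A$ and $D_{A\triangle\{w\}}$ have opposite entries at $w$. Adding the $w$th coordinates of the two averages, we get

$$|2\langle\xi_w,v\rangle+g_v(u)_w+g_v(u')_w|\leqslant L(v).\tag{7}$$

We now let the parameter follow the labels, and put $\varphi(u)=g_{\xi(u)}(u)$. By linearity in $v$ and Lemma 1(b),

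$$\varphi(u)-P\varphi(u)=\tfrac16\sum_{u\to u'}\bigl[g_{\xi(u')}(u)-g_{\xi(u')}(u')\bigr].$$

Each vertex has eight incoming arrows, and all labels occur equally often. Thus (6) gives $\operatorname{av}|\varphi-P\varphi|\leqslant\frac43\Lambda$, while (5) gives $\operatorname{av}|\varphi|\leqslant\sqrt\ell\,\Lambda$. Apply Lemma 2 with $n=d$. Since $2^{-d}\sqrt{2d+1}\leqslant1$, we find

$$\operatorname{av}_u|\varphi(u)_{w(u)}|\leqslant\tfrac83\Lambda+\Lambda=\tfrac{11}3\Lambda .$$

Finally, put $v=\xi_w$ in (7) and average over the rungs:

$$2d\leqslant\Lambda+2\operatorname{av}_u|\varphi(u)_{w(u)}|\leqslant\tfrac{25}3\Lambda .$$

So $\Lambda\geqslant6d/25$. After division of $f$ by 708, the hypothesis holds by (4), and the lower bound becomes $d/2950$. This proves (2).

If the graph is replaced by a full cube, the same averaging loses a logarithm but needs far fewer rows.

THEOREM 2. *Let $M_m$ be the space of real $m\times m$ matrices with the operator norm. There is an absolute constant $c>0$ such that, for $m\geqslant2$,*

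$$c\,(m/\log m)^{1/4}\leqslant e(M_m)\leqslant\sqrt m .$$

*Proof.* The upper bound is Theorem 1A. For the lower bound put $d=\lceil\sqrt{m\log m}\,\rceil\leqslant m$. Deleting columns does not increase the norm, so we may work with $m\times d$ matrices.

Let $\Xi$ have independent uniformly random signs as entries, and let $\Xi_B$ be the submatrix formed by a set $B$ of $b\geqslant1$ rows. Hoeffding's inequality and the nets used in Lemma 1 give

$$\mathbf P\{\|\Xi_B\|>2t\}\leqslant9^{b+d}e^{-t^2/2}.$$

Take $t^2/2=b\log(36m)+d\log9$. There are at most $m^b$ sets of size $b$, so the probabilities sum to at most $\sum_{b\geqslant1}4^{-b}<1$. We can therefore fix $\Xi$ with $\|\Xi_B\|^2\leqslant C(b\log m+d)$ for all $B$, where $C$ is absolute.

For each $A\subset\{1,\dots,m\}$, let $D_A$ reverse the signs of the rows in $A$, and put

$$t_A=(\sqrt{\log m}\;1_A,\,0),\qquad s_A=(\sqrt{\log m}\;1_A,\,\sqrt d\,\delta_A),\qquad f(s_A)=D_A\Xi .$$

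Then $\operatorname{Lip}f\leqslant2\sqrt C$. Let $F$ extend $f$ to the points $t_A$ with constant $L$, and put $h=\operatorname{av}_AD_AF(t_A)$. Comparison of $t_A$ with $s_A$ gives $\|h-\Xi\|\leqslant L\sqrt d$. Pairing $A$ with $A\triangle\{i\}$ shows that the $i$th row of $h$ has length at most $\frac12L\sqrt{\log m}$. Hence, in the Hilbert–Schmidt norm,

$$\sqrt{md}=\|\Xi\|_2\leqslant\|h\|_2+\sqrt d\,\|h-\Xi\|\leqslant\tfrac12L\sqrt{m\log m}+Ld\leqslant\tfrac32Ld .$$

Thus $L\geqslant\frac23\sqrt{m/d}$, which gives the assertion.

## 3. COROLLARIES

In the first two corollaries we use $\ell_2$ as the range, so as to leave the number of rows unrestricted. Finite data lie in a finite-dimensional subspace $H$, and any extension may be composed with the orthogonal projection onto $H$. So Theorem 1 applies unchanged.

COROLLARY 1. *Let $2\leqslant p\leqslant\infty$, and let $E$ be the space of linear mappings of $R^d$ into $\ell_2$, with the Schatten $p$-norm. Then*

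$$\tfrac1{3000}\,d^{1/2-1/p}\leqslant e(E)\leqslant d^{1/2-1/p}.$$

*Proof.* We have $\|Y\|_p\leqslant\|Y\|_2\leqslant d^{1/2-1/p}\|Y\|_p$, so Kirszbraun's Theorem for the Hilbert–Schmidt norm gives the upper bound. We also have $\|Y\|\leqslant\|Y\|_p\leqslant d^{1/p}\|Y\|$, so Theorem 1B gives the lower bound.

Because (2) involves only sign vectors, we may also change the norm on the parameter.

COROLLARY 2. *Let $1\leqslant r\leqslant\infty$, and let $E$ be the space of linear mappings of $\ell_r^d$ into $\ell_2$, with the operator norm. Put $\alpha=\min(1-1/r,\,1/2)$. Then*

$$\tfrac1{3000}\,d^{\alpha}\leqslant e(E)\leqslant d^{\alpha}.$$

*Proof.* Suppose $\operatorname{Lip}f\leqslant1$ in $E$. For $r\leqslant2$, extend the columns separately and use $\|v\|_1\leqslant d^{1-1/r}\|v\|_r$. For $r\geqslant2$, the identity $\|Y\|_2^2=\operatorname{av}_\xi|Y\xi|^2$ shows that $f$ has constant at most $d^{1/r}$ in the Hilbert–Schmidt norm. Extend it in that norm, and use $|v|\leqslant d^{1/2-1/r}\|v\|_r$.

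In the norm of $E$, the mapping of Theorem 1B has constant at most $d^{\max(0,\,1/2-1/r)}$. By (2), each of its extensions has constant greater than $d^{1-1/r}/3000$.

We turn to monotonicity. Recall that a mapping $\Phi$ is monotone if $\langle z-z',\Phi(z)-\Phi(z')\rangle\geqslant0$ on its domain. If $f_v$ maps a subset of a Euclidean space $Z$ into $Z$ and $\operatorname{Lip}f_v\leqslant|v|$, then $I+f_v$ is monotone for $|v|\leqslant1$. One might hope to preserve this weaker property at a smaller cost. As long as the member at $v=0$ remains the identity, that is not possible.

COROLLARY 3. *Let $S'\subset T'$ be finite subsets of a Euclidean space $Z$, and let $f'_v\colon S'\to Z$ be a linear family with $\operatorname{Lip}f'_v\leqslant|v|$ for $v\in R^d$. Then it extends to a linear family $F_v\colon T'\to Z$ such that $I+F_v$ is monotone for all $|v|\leqslant1/\sqrt d$. For every $d$, the statement becomes false if this radius is replaced by $6000/\sqrt d$.*

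*Proof.* The first assertion follows from Theorem 1A. For the second, take $S$, $T$, $H$, and $f_v$ from Theorem 1B. Let $X$ be the affine hull of $S$, which contains $T$, and choose an origin in it. Put $Z=X\oplus H$, and define $f'_v(s,h)=(0,f_v(s))$ on $S\times H$. With $\rho=6000/\sqrt d$, monotonicity of $I+F_v$ for all $|v|\leqslant\rho$ means that

$$|\langle z-z',F_v(z)-F_v(z')\rangle|\leqslant\rho^{-1}|v|\,|z-z'|^2\qquad(v\in R^d).\tag{8}$$

Suppose that on every finite $T'\subset T\times H$ there is a linear family satisfying (8) and agreeing with $f'_v$ on $T'\cap(S\times H)$. For $z=(t,h)$, consider the points $z'=(s,h+k)$, where $s\in S$ and $k$ is zero or a member of a fixed basis of $H$. The differences $z-z'$ span $Z$ and do not depend on $h$. Once $T'$ contains $z$ and these points, (8) therefore gives $|F_v(z)|\leqslant M|v|$, with $M$ independent of $z$ and $T'$. By Tychonoff's theorem there is a linear family on all of $T\times H$ which extends $f'_v$ and satisfies both (8) and this bound.

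Apply a translation-invariant mean on the abelian group $H$ to the bounded mapping $h\mapsto F_v(t,h)$. Call the result $(G^1_v(t),G^2_v(t))\in X\oplus H$. Then $G^2_v$ is a linear family on $T$ extending $f_v$. Taking the mean in (8), with $z=(t,h+k)$ and $z'=(t',h)$, we get

$$\bigl|\langle t-t',G^1_v(t)-G^1_v(t')\rangle+\langle k,G^2_v(t)-G^2_v(t')\rangle\bigr|\leqslant\rho^{-1}|v|\,\bigl(|t-t'|^2+|k|^2\bigr).$$

Using both $k$ and $-k$ eliminates the first inner product. Maximizing over $|k|=|t-t'|$ then gives $\operatorname{Lip}G^2_v\leqslant2|v|/\rho$. For sign vectors this bound is $d/3000$, contrary to (2).

The last corollary uses the principle of local reflexivity [5], in the following form. Let $E$ be a Banach space, let $N\subset E^{**}$ be a finite-dimensional subspace, and let finitely many elements of $E^*$ be given. Then there is a linear mapping $N\to E$ of norm at most 2 which fixes $N\cap E$ and preserves the values of the given functionals.

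COROLLARY 4. *A $C^*$-algebra $\mathfrak A$ satisfies $e(\mathfrak A)<\infty$ if and only if the dimensions of its irreducible representations have a finite upper bound.*

*Proof.* Suppose $\mathfrak A$ has an irreducible representation on a Hilbert space $\mathcal K$ of dimension at least $m$. Then $B(\mathcal K)$ is a direct summand of $\mathfrak A^{**}$. An $m\times m$ corner of this summand gives an isometry $M_m(\mathbb C)\to\mathfrak A^{**}$ with a weak\*-continuous contractive left inverse. By local reflexivity, the identity of $M_m(\mathbb C)$ factors through $\mathfrak A$ by linear mappings of norms at most 2 and 1. Taking entrywise real parts is a contraction onto $M_m$. Hence $e(\mathfrak A)\geqslant\frac12e(M_m)$, and this tends to infinity with $m$ by Theorem 2.

Conversely, suppose the dimensions are at most $d$. Then $\mathfrak A^{**}$ is a direct sum of algebras $C(\Omega_k,M_k(\mathbb C))$ with $k\leqslant d$, where each $\Omega_k$ is compact and totally disconnected; see [2, Section IV.1.4]. Let $S\subset T$ be finite Euclidean sets, and let $f\colon S\to\mathfrak A$ have constant at most 1. Approximate the values of $f$ by functions constant on the pieces of a common finite clopen partition. On each piece, extend by Kirszbraun's Theorem in the Hilbert–Schmidt norm. Then restore the original values on $S$. Since $T$ is finite, a sufficiently close approximation gives an extension into $\mathfrak A^{**}$ with constant at most $2\sqrt d$. Local reflexivity turns it into an extension into $\mathfrak A$ with constant at most $4\sqrt d$.

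## 4. PROJECTED APPLICATIONS

The finite theorems of [11] were intended to yield solutions of infinite systems by compactness. For operator-valued mappings that passage needs constants independent of $d$, and Theorem 1 shows that its conclusion is false. In fact, *there are a compact set $S\subset\ell_2$ and a Lipschitz mapping of $S$ into the finite-rank operators on $\ell_2$ which has no Lipschitz extension $\ell_2\to B(\ell_2)$.*

To see this, take the examples $(S_d,T_d,f^d)$ of Theorem 1B, and regard their values as operators on $\ell_2$. Subtract a constant from $f^d$ so that it vanishes at some point. Scale $T_d$ and $f^d$ by a common factor so that $T_d$ has diameter at most $4^{-d}/10$. Place $T_d$ isometrically in $\ell_2$ so that it contains a point of norm $4^{-d}$. On the compact set $S=\{0\}\cup\bigcup_dS_d$, put $f=f^d$ on $S_d$ and $f(0)=0$.

A point of $S_d$ is at distance at least $4^{-d}/2$ from $0$ and from every later $S_{d'}$, while the corresponding values differ by at most $4^{-d}/5$. Thus $\operatorname{Lip}f\leqslant1$. Any extension, restricted to $T_d$ and compressed to the appropriate corner, has constant greater than $\sqrt d/3000$, and this holds for every $d$.

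Two questions are left open. One is the growth of $e(M_m)$ between the bounds of Theorem 2. The other is the best constant in Theorem 1B, which we have not tried to optimize.
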